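\documentclass[a4paper,runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\DLR}{\ensuremath{\textsl{DL-Lite}_{\mathcal R}}}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\St}{\mathcal S}
\newcommand{\Df}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\D}{\mathrm D}
\newcommand{\isa}{\sqsubseteq}
\newcommand{\naf}{\mathop{\mathtt{not}}}
\newcommand{\inp}{\mathtt{in}}
\newcommand{\out}{\mathtt{out}}
\newcommand{\cut}{\mathit{cut}}
\newcommand{\exc}{\mathit{exc}}
\newcommand{\EndEx}{\hfill$\Diamond$}

\title{Reasoning on \DLR\ with Defeasibility:\\
Limits of Direct Encodings and Treewidth Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of Direct Encodings and Treewidth Bounds}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Defeasible axioms with justified exceptions let a description logic knowledge
base tolerate exceptional individuals. For \DLR, Bozzato, Eiter and Serafini
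proposed a direct translation into answer set programs, which derives negative
information by contrapositive rules. We show that this translation is
incorrect. So is every fixed normal program that reads the axioms positively
and whose derived atoms mention at most one concept name, role name or axiom.

We then determine the cost of correct reasoning in terms of the treewidth $k$
of the grounded knowledge base. A normal program that answers an instance query
for varying assertions needs treewidth $\Omega(k^2/\log k)$ in the worst case,
whatever its size and however the TBox is preprocessed. Treewidth
$O(k^2/\log k)$ can be attained in polynomial time. Instance checking is
decidable in time $3^{(1/2+o(1))k^2}n^{O(1)}$, and under the Strong Exponential
Time Hypothesis the constant $1/2$ is optimal. The lower bounds hold without
roles and with one individual. The upper bounds hold for exception-safe
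knowledge bases in normal form, under unique names and given a tree
decomposition.
\end{abstract}

\section{Introduction}

Ontologies often contain general statements that fail for a few individuals.
In the approach of \emph{justified exceptions}~\cite{BES18}, such a statement
is marked as defeasible, and it may be overridden for an individual that
provably violates it. Reasoning is carried out by translation to datalog under
answer set semantics. For OWL~RL, the translation proves violations by
contradiction, in separate test environments.

Bozzato, Eiter and Serafini~\cite{BES19} carried the approach over to
\DLR~\cite{CGLLR07}. Their central proposal is that this language needs no test
environments: each axiom is applied forwards and in contrapositive form, and
exceptions are read off the derived literals. They also show that entailment is
co-NP-complete. The journal version~\cite{BES22} keeps this design for
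\emph{exception-safe} knowledge bases, where only named individuals can be
exceptional.

We ask how simple a correct translation can be. A direct translation preserves
the structure of its input, since each ground rule concerns the symbols of one
axiom. We measure this structure by the treewidth $k$ of the grounded knowledge
base. It turns out that $k$ concept names can carry $\Theta(k^2)$ bits about
justifications from one part of a knowledge base to another, while $O(k)$ atoms
of a normal program carry only $O(k\log k)$ bits.

\smallskip\noindent
Our results are the following.
\begin{itemize}
\item In Section~\ref{sec:ground} we reduce exception-safe knowledge bases to
propositional ones, and we introduce the role-free \emph{networks} on which all
our lower bounds rest.
\item In Section~\ref{sec:translation} we give a counterexample to the
correctness theorem of~\cite{BES19}. We prove, without complexity assumptions,
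that the optimal worst-case treewidth of an encoding for varying assertions is
$\Theta(k^2/\log k)$ for normal programs and $\Theta(k^2)$ for tight programs.
It follows that no direct calculus (Definition~\ref{def:direct}) is correct.
With conjunction, as in OWL~RL, the required treewidth becomes exponential.
\item In Section~\ref{sec:complexity} we decide instance checking for
exception-safe knowledge bases, given a tree decomposition, in time
$3^{(1/2+o(1))k^2}n^{O(1)}$. Under the Strong Exponential Time Hypothesis, time
$3^{(1/2-\varepsilon)k^2}n^{O(1)}$ is impossible for every $\varepsilon>0$.
\end{itemize}

\section{Preliminaries}

\noindent\textbf{Defeasible knowledge bases.}
We work throughout with the normal form of~\cite{BES19}, whose axioms are
\begin{gather*}
A(a),\quad \neg A(a),\quad R(a,b),\quad \neg R(a,b),\quad A\isa B,\quad
A\isa\neg B,\\
\exists R\isa B,\quad A\isa\exists R,\quad R\isa S,\quad
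\mathrm{Dis}(R,S),\quad \mathrm{Inv}(R,S),\quad \mathrm{Irr}(R).
\end{gather*}
A \emph{defeasible knowledge base} (DKB) $\K$ is a finite set of \emph{strict}
axioms $\alpha$ and \emph{defeasible} axioms $\D(\alpha)$. We assume unique
names: the domain is a fixed countably infinite set, and each individual name
denotes itself. The concept $\exists R$ has its usual meaning.

An \emph{instance} of an axiom is its specialization to a tuple of domain
elements, and an assertion is its own only instance. An instance is a Horn
clause with at most two literals over assertions $A(e)$, $\exists R(e)$ and
$R(e,e')$. The one exception is $\mathrm{Inv}(R,S)$, whose instance
$R(e,e')\leftrightarrow S(e',e)$ consists of two clauses. The \emph{premises}
of an instance are the assertions that occur negatively in its clauses. A
\emph{clashing set} for it is a satisfiable set of possibly negated assertions
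that contradicts it.

Let $\chi$ be a set of instances of defeasible axioms. A \emph{$\chi$-model} of
$\K$ satisfies all strict axioms and all instances of defeasible axioms outside
$\chi$. The set $\chi$ is \emph{justified} if a $\chi$-model exists and each
member of $\chi$ has a clashing set that holds in all $\chi$-models. We write
$\K\models q$ if the assertion $q$ holds in all $\chi$-models for all
justified~$\chi$.

The \emph{chase} of $\K$ consists of the atoms derivable when all axioms are
made strict, existential axioms are Skolemized and negative axioms are ignored.
Following~\cite{BES22}, $\K$ is \emph{exception-safe} if no instance of a
defeasible axiom at a tuple containing a Skolem term has a premise true in the
chase. In particular, role-free DKBs are exception-safe.

\smallskip\noindent\textbf{Programs and answer sets.}
Programs are \emph{normal}: rules have the form
$p\leftarrow p_1,\dots,p_i,\naf p_{i+1},\dots,\naf p_j$, where the head may be
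absent (a constraint). Strong negation is expressed by fresh atoms and
constraints. A set $I$ of atoms is an \emph{answer set} of a ground program $P$
iff it is a model of $P$ that has a \emph{derivation}. This is a list of the
atoms of $I$, each paired with a rule that has it as head, whose body is true
in $I$, and whose positive body atoms occur earlier in the list. We write
$P\models p$ if all answer sets contain $p$. The program is \emph{tight} if
some linear order of its atoms puts the positive body of each rule before the
head. Every answer set then has a derivation in that order.

\smallskip\noindent\textbf{Treewidth.}
A \emph{tree decomposition} of a set of clauses or ground rules is a tree whose
nodes carry \emph{bags} of atoms. The atoms of each clause or rule must lie in
a common bag, and the bags containing any given atom must form a subtree. Its
width is the largest bag size minus one. The \emph{width} (treewidth) of the
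set is the least width of a decomposition. We use the following separator
property~\cite[Sect.~7.6]{PA15}. If the width is $w$ and $W$ is a set of atoms,
then there are sets $U_1,U_2$ that cover all atoms such that each rule lies
within one of them, $|U_1\cap U_2|\le w+1$, and $|W\setminus U_i|\le 2|W|/3$
for $i=1,2$.

The \emph{Exponential Time Hypothesis} (ETH) excludes time $2^{o(N)}$ for 3-SAT
with $N$ variables. Its strong form (SETH) says that for every $\delta>0$ there
is a $d$ such that $d$-SAT cannot be solved in time
$O(2^{(1-\delta)N})$~\cite{IP01}.

\section{Ground DKBs and Networks}\label{sec:ground}

\noindent\textbf{Grounding.}
A \emph{ground DKB} is a pair $G=(\St,\Df)$ of finite sets of propositional
Horn clauses with one or two literals. We write $G\models q$ if
$\St\cup X\models q$ for every maximal $X\subseteq\Df$ that is consistent with
$\St$. The width of $G$ is that of $\St\cup\Df$. For a set $F$ of atoms, let
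$G+F=(\St\cup F,\Df)$.

\begin{definition}[grounding]
The atoms of $G(\K)$ are the assertions $A(a)$, $\exists R(a)$ and $R(a,b)$
over the symbols of $\K$, the last only if $a,b$ occur together, in either
order, in a role assertion of $\K$. The sets $\St$ and $\Df$ contain the
clauses of all instances over these atoms of the strict and the defeasible
axioms, respectively. Moreover, $\St$ contains
\begin{itemize}
\item $R(a,b)\to\exists R(a)$;
\item $\exists R(a)\to\exists S(a)$, if $S(x,y)$ follows from $R(x,y)$ by the
strict role inclusions and inverse axioms;
\item $\neg\exists R(a)$, if the strict TBox and RBox force $R$ to be empty.
\end{itemize}
The \emph{width} of $\K$ is the width of $G(\K)$.
\end{definition}

The grounding is computable in polynomial time. If $\K$ is role-free and has a
single individual $a$, we identify $A$ with $A(a)$ and $\K$ with $G(\K)$. Its
width is then the treewidth of the graph that joins concept names occurring in
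a common axiom.

\begin{lemma}\label{lem:ground}
If $\K$ is exception-safe and $q$ is an atom of $G(\K)$, then $\K\models q$ iff
$G(\K)\models q$.
\end{lemma}
\begin{proof}
Let $G_\chi$ consist of $\St$ and the clauses of those defeasible instances
over the atoms of $G(\K)$ that are not in $\chi$. Every $\chi$-model satisfies
$G_\chi$.

Conversely, let $G_\chi$ be satisfiable, with least model $M$. Build $\I_\chi$
from the assertions $A(a)$ and $R(a,b)$ in $M$ by closing under the positive
strict axioms and under the existential instances at individuals that are not
in $\chi$, always with fresh witnesses. By the first two kinds of added clauses
and the minimality of $M$, the atoms of $G(\K)$ true in $\I_\chi$ are exactly
those in $M$. A fresh tree hanging from $a$ consists of the strict consequences
of one $R$-edge with $\exists R(a)\in M$. By the third kind of clauses it
violates no strict axiom. A defeasible instance that is not over the atoms of
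$G(\K)$ has no true premise. If it involves a fresh element, this follows from
exception safety, because $\I_\chi$ maps into the chase with fresh elements
going to Skolem terms. Otherwise it holds by construction.

So $\I_\chi$ is a $\chi$-model, and $q$ holds in all $\chi$-models iff
$G_\chi\models q$. It remains to show that the theories $G_\chi$ with $\chi$
justified are, up to equivalence, the theories $\St\cup X$ with $X$ maximal.

Let $\chi$ be justified and $\delta\in\chi$. Since $\I_\chi$ violates $\delta$,
this instance is over the atoms of $G(\K)$. It is inconsistent with $G_\chi$,
as otherwise $\I_{\chi\setminus\{\delta\}}$ would be a $\chi$-model satisfying
it. If $\delta$ is $p\leftrightarrow p'$, then $M$ contains exactly one side,
say $p$. Hence $G_\chi$ entails $p'\to p$ and contradicts $p\to p'$. Thus
$G_\chi$ entails or contradicts each clause of $\Df$, and the entailed clauses
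form the required $X$.

Now let $X$ be maximal, and let $\chi$ consist of the defeasible instances with
a clause in $\Df\setminus X$. Then $G_\chi\subseteq\St\cup X$. Each missing
clause is one half $p'\to p$ of an inverse instance whose other half is not in
$X$, so $\St\cup X\models p\wedge\neg p'$. Such clauses contribute nothing to
the least model. Hence $G_\chi$ has the same least model, entails each such
$p$, and is equivalent to $\St\cup X$. It therefore entails the negation of a
clause of each $\delta\in\chi$, and this negation is a clashing set.\qed
\end{proof}

For a valuation $M$, let $T_M$ consist of $\St$ and the clauses of $\Df$ true
in $M$. We call $M$ a \emph{solution} if $M\models\St$ and
$T_M\models\neg\ell$ for every literal $\ell$ of every clause of $\Df$ false in
$M$. The \emph{implication graph} of a clause set has the literals as vertices,
and edges $\neg\ell\to\ell'$ and $\neg\ell'\to\ell$ for each clause
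$\ell\vee\ell'$. A unit clause $\ell$ counts as $\ell\vee\ell$.

\begin{lemma}\label{lem:solution}
$G\models q$ iff $q$ is true in all solutions. If $M$ is a solution, so is the
least model $M'$ of $T_M$, and $T_{M'}=T_M$. If $M\models\St$, then
$T_M\models\neg\ell$ iff $\ell$ reaches $\neg\ell$ in the implication graph
of~$T_M$.
\end{lemma}
\begin{proof}
A consistent $X$ is maximal iff $\St\cup X$ entails the negation of each clause
in $\Df\setminus X$. So the solutions are exactly the models $M$ of the
theories $\St\cup X$ with $X$ maximal, and for these $T_M=\St\cup X$. The last
statement is the standard criterion for satisfiable 2-CNFs~\cite{APT79}.\qed
\end{proof}

\noindent\textbf{Networks.}
Our lower bounds store information in whether two concepts are \emph{provably
disjoint}. The concepts themselves stay false, so the same few concepts can be
used for quadratically many independent pairs.

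\begin{definition}[network]
A \emph{network} $\N$ consists of finite sets of \emph{switches}, \emph{hubs},
\emph{links} and \emph{tests}. A link $\lambda$ has an \emph{address}
$e_\lambda=\{X_\lambda,Y_\lambda\}$ of two distinct hubs, and a set
$\cut(\lambda)$ of switches that \emph{cut} it. A test $\tau$ has an address
$e_\tau$, which is a pair of hubs or empty, and a set $\exc(\tau)$ of switches
that \emph{excuse} it. A set $F$ of switches \emph{passes} $\tau$ if some
switch in $F$ excuses $\tau$, or if some link with address $e_\tau$ is cut by
no switch in $F$.
\end{definition}

We regard switches and hubs as concept names. With fresh names $A_\lambda$,
$B_\lambda$, $C_\tau$ and $Q$, the DKB $\K_\N$ has the following axioms for all
links $\lambda$ and tests $\tau$:
\[
\begin{array}{l@{\qquad}l}
X_\lambda\isa A_\lambda,\quad \D(A_\lambda\isa B_\lambda),\quad
 B_\lambda\isa\neg Y_\lambda, & \\
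U\isa A_\lambda,\quad U\isa\neg B_\lambda & \text{for } U\in\cut(\lambda),\\[1ex]
\D(C_\tau(a)),\quad C_\tau\isa Q, & \\
C_\tau\isa X & \text{for } X\in e_\tau,\\
C_\tau\isa\neg U & \text{for } U\in\exc(\tau).
\end{array}
\]
Suppose the switches are partitioned into \emph{blocks}. Then $\K^*_\N$ extends
$\K_\N$, for each block, by $\D(U(a))$ and $U\isa\neg U'$ for its switches
$U\ne U'$, and by the axioms of a \emph{block test}. This test has empty
address and is excused by exactly the switches of the block.

\begin{lemma}\label{lem:network}
(i) For a set $F$ of switches, $\K_\N+F\not\models Q$ iff $F$ passes all tests.
(ii) $\K^*_\N\not\models Q$ iff some set $F$ with exactly one switch from each
block passes all tests.
\end{lemma}
\begin{proof}
Let $F$ be the given set in (i), or any set with at most one switch per block
in (ii). Put $M_F=F\cup\{A_\lambda\mid F\text{ cuts }\lambda\}$ and
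$T=T_{M_F}$. Then $M_F$ satisfies the strict clauses, $T$ contains the facts
$F$, and $T$ contains $A_\lambda\to B_\lambda$ iff $\lambda$ is uncut.

Forward chaining from $T\cup\{C_\tau\}$ adds to $M_F$ exactly $C_\tau$, $Q$,
the hubs in $e_\tau$, the names $A_\lambda$ with $X_\lambda\in e_\tau$, and the
names $B_\lambda$ for the uncut ones among these links. A negative clause is
violated in just two cases. Either it is $\neg C_\tau\vee\neg U$ with
$U\in F\cap\exc(\tau)$, or it is $\neg B_\lambda\vee\neg Y_\lambda$ with
$\lambda$ uncut and $e_\lambda=e_\tau$. Hence
\begin{equation}\label{eq:pass}
T\models\neg C_\tau\quad\text{iff}\quad F\text{ passes }\tau .
\end{equation}

Suppose $F$ passes all tests and, in (ii), meets every block. Three kinds of
defeasible clauses are false in $M_F$. Each $C_\tau$ is refuted
by~\eqref{eq:pass}. For a cut link, $T\models A_\lambda\wedge\neg B_\lambda$.
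In (ii), a switch outside $F$ is refuted by the chosen switch of its block. So
$M_F$ is a solution without $Q$.

Conversely, let $M$ be a solution without $Q$. By Lemma~\ref{lem:solution} we
may assume that it is the least model of $T_M$. Let $F$ be its set of switches,
which in (i) is the given set. Now $M$ contains no $C_\tau$, and so no hub.
Thus $A_\lambda\in M$ iff $F$ cuts $\lambda$. No $B_\lambda$ is in $M$, since
it could only be derived from $A_\lambda$, and then a cutting switch excludes
it. So $M=M_F$, and $F$ passes all tests by~\eqref{eq:pass}. In (ii), the block
tests ensure that $F$ meets every block.\qed
\end{proof}

\section{Limits of Datalog Translations for \DLR\ DKBs}\label{sec:translation}

Theorem~1 of~\cite{BES19} states that the program $PK(\K)$ constructed there
has the same instance consequences as $\K$. This fails, because contrapositive
rules miss contradictions that arise along two branches.

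\begin{example}\label{ex:counter}
Let $\K$ consist of $\mathit{Member}(\mathit{bob})$ and
\begin{gather*}
\D(\mathit{Member}\isa\mathit{Tutor}),\qquad
\mathit{Tutor}\isa\mathit{Staff},\\
\mathit{Tutor}\isa\mathit{Student},\qquad
\mathit{Staff}\isa\neg\mathit{Student}.
\end{gather*}
The exception for $\mathit{bob}$ is justified, so
$\K\not\models\mathit{Tutor}(\mathit{bob})$. Consider a candidate answer set of
$PK(\K)$. If it lacks the overriding atom for $\mathit{bob}$, then the rules
(app-subc), (pdlr-subc) and (pdlr-supnot) derive both
$\mathtt{instd}(\mathit{bob},\mathit{Student})$ and its strong negation. If it
contains that atom, then the only $\mathtt{instd}$-literal derivable in the
reduct is $\mathtt{instd}(\mathit{bob},\mathit{Member})$, so (ovr-subc) cannot
support the atom. Thus $PK(\K)$ has no answer set, and
$\mathit{Tutor}(\mathit{bob})$ is reported as a consequence.\EndEx
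\end{example}

This example could be handled by first computing the unsatisfiable concepts. To
see how far such repairs can go, we allow the program to depend on the DKB in
an arbitrary way. We require only that assertions can be supplied as facts.

\begin{definition}[encoding]
An \emph{encoding} of a ground DKB $G$, for a set $V$ of input atoms and a
query atom $q$, is a ground normal program $P$ with distinct atoms $\inp(p)$,
$p\in V$, and an atom $\out$ such that for all $F\subseteq V$,
\[
G+F\models q\quad\text{iff}\quad P\cup\{\inp(p)\mid p\in F\}\models\out .
\]
\end{definition}

\noindent\textbf{Lower bound.}
We first bound what two parts of a program can communicate. Let $U_1,U_2$ be
sets of atoms, let $Z=U_1\cap U_2$, and consider a program partitioned into
$P_1$ over $U_1$ and $P_2$ over $U_2$. The \emph{signature} of a derivation is
its sublist of atoms in $Z$, each labelled by the part that contains its rule.

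\begin{lemma}\label{lem:paste}
Let $P_i$ and $P_i'$ be programs over $U_i$. If answer sets $I$ of
$P_1\cup P_2$ and $I'$ of $P_1'\cup P_2'$ have derivations with the same
signature, then $I''=(I\cap U_1)\cup(I'\cap U_2)$ is an answer set of
$P_1\cup P_2'$.
\end{lemma}
\begin{proof}
As $I\cap Z=I'\cap Z$, the set $I''$ agrees with $I$ on $U_1$ and with $I'$ on
$U_2$. So it is a model. The two lists, restricted to $U_1$ and $U_2$
respectively, order their common atoms alike and can be merged. For atoms in
$U_1\setminus Z$ and atoms labelled $1$, use the rule from the derivation of
$I$, which is in $P_1$. For all others use the rule from the derivation of
$I'$, which is in $P_2'$. This is a derivation of $I''$.\qed
\end{proof}

\begin{theorem}\label{thm:width-lower}
For every sufficiently large $k$ there is a role-free DKB with one individual
and width at most $k$, together with inputs $V$ and a query $Q$, all of whose
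encodings have width $\Omega(k^2/\log k)$. Its tight encodings have width
$\Omega(k^2)$.
\end{theorem}
\begin{proof}
There is an $\varepsilon\in(0,1]$ such that for every large even $n$ some
bipartite graph $H$ on $n$ vertices has maximum degree at most $3$ and at least
$\varepsilon|W|$ edges leaving each vertex set $W$ with $|W|\le n/2$. For
instance, merge parallel edges in the cubic bipartite Ramanujan multigraphs
of~\cite{MSS18}.

Take $h=k-4$ hubs, and let $n$ be the largest even number with
$n\le\binom h2$. The switches are the vertices $V=V_L\cup V_R$ of $H$, where
$V_L,V_R$ are its sides. Each $u\in V_L$ gets its own address $e_u$ and a link
there, cut by $u$ alone. Each edge $uv$ with $u\in V_L$ gets a test with
address $e_u$, excused by $v$ alone. Deleting $Q$ and the hubs from the graph
of $\K_\N$ leaves components with at most four names, so the width is at most
$h+4=k$. The test of $uv$ fails iff $u\in F$ and $v\notin F$. Writing
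$\triangle$ for symmetric difference, Lemma~\ref{lem:network}(i) gives
\begin{equation}\label{eq:indep}
\K_\N+F\not\models Q\quad\text{iff}\quad
F\mathbin{\triangle}V_R\text{ is independent in }H .
\end{equation}

Let $P$ be an encoding of width $s-1$. We may assume $s\le\varepsilon n/24$.
Apply the separator property to the input atoms, obtaining $U_1$, $U_2$ and
$Z=U_1\cap U_2$. Let $V_i$ be the set of switches whose input atom is in
$U_i\setminus Z$. Then $n/4\le n/3-s\le|V_1|\le 2n/3$, so at least
$\varepsilon n/4$ edges leave $V_1$. At most $3s\le\varepsilon n/8$ of them end
outside $V_2$. Each edge shares an endpoint with, or is joined by an edge to,
at most $12$ others. A greedy choice therefore gives an induced matching
$u_1v_1,\dots,u_rv_r$ with $u_i\in V_1$, $v_i\in V_2$ and
$r\ge\varepsilon n/104$.

For $J,J'\subseteq\{1,\dots,r\}$ let
\[
F_{J,J'}=\bigl(\{u_i\mid i\in J\}\cup\{v_i\mid i\notin J'\}\bigr)
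\mathbin{\triangle}V_R .
\]
By~\eqref{eq:indep}, $P$ with input $F_{J,J'}$ has an answer set without $\out$
iff $J\subseteq J'$. For each input $F_{J,J}$ choose such an answer set and a
derivation. Partition the rules of $P$ in a fixed way, and put an input fact in
the first part iff it lies in $U_1$. If $J$ and $J'$ receive the same
signature, Lemma~\ref{lem:paste} gives answer sets without $\out$ for both
$F_{J,J'}$ and $F_{J',J}$, so $J=J'$.

There are at most $(2s+1)^s$ signatures. Hence $(2s+1)^s\ge2^r$ and
$s=\Omega(n/\log n)$. If $P$ is tight, all derivations can follow one fixed
order. This leaves at most $3^s$ signatures, so $s=\Omega(n)$.\qed
\end{proof}

\noindent\textbf{Direct calculi.}
A \emph{calculus} is a fixed non-ground normal program that is run on facts
describing a DKB. Arguments are sorted into individuals and \emph{schema
symbols}, namely concept names, role names and axiom identifiers. The rules
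mention no particular schema symbol. A strict assertion $A(a)$ is described by
$\mathtt{insta}(a,A)$. Every other axiom is described by an \emph{axiom fact},
whose predicate gives its form and whose arguments are its symbols and its
identifier. Further facts may list the vocabulary and order the individuals.

\begin{definition}[direct calculus]\label{def:direct}
A calculus is \emph{direct} if the predicates of axiom facts occur only in
positive rule bodies, and every other predicate has at most one schema
argument.
\end{definition}

The calculus of~\cite{BES19} is direct once its overriding atoms refer to their
axiom by its identifier. The definition also permits any number of further
predicates, and rules that combine several axioms.

\begin{corollary}\label{cor:direct}
No direct calculus is sound and complete for instance checking, even on
role-free DKBs with one individual.
\end{corollary}
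\begin{proof}
Suppose $\Pi$ is such a calculus, with at most $d$ schema variables per rule.
Take the DKB of Theorem~\ref{thm:width-lower}, and call $Q$ and the hubs
\emph{central}. Each axiom with a central name is a strict inclusion
$E\isa E'$. Replace it by a chain $E\isa E_1,\dots,E_d\isa E'$ with fresh
names. This preserves the strict consequences over the old atoms, so the
grounding of $\Pi$ on the new DKB is an encoding of the old one. Join two
schema symbols if they occur in a common axiom fact. Distinct central names are
then at distance more than $d$. Deleting them leaves components of size $O(d)$,
which we call \emph{cells}.

As there is one individual, we drop individual arguments. Call two variables of
a rule adjacent if they occur in a common axiom atom. We rewrite $\Pi$ by
\emph{folding}: part of a body is replaced by a fresh atom over the variables
it shares with the rest of the rule, and that part becomes the definition of
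the atom. Folding preserves answer sets up to the fresh atoms.

First fold each connected component of a rule that does not contain the head
variable into a nullary atom. Now the variables of each rule are connected. So
a ground instance whose axiom atoms are true contains at most one central name.

Next replace each rule by one variant for every subset of its variables. In the
variant, the variables of the subset are identified with a single variable $z$
ranging over central names, and the others range over non-central symbols.
Among the components formed by these other variables, fold each one that does
not contain the head variable. The fresh atom has at most the argument $z$.

Finally ground the program and evaluate its axiom atoms. In each remaining
rule, all non-central symbols lie in one cell. There are $O(k)$ atoms that are
nullary or have a central argument, and $O(1)$ atoms for each cell. We have
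obtained an encoding of width $O(k)$, contradicting
Theorem~\ref{thm:width-lower}.\qed
\end{proof}

On role-free DKBs, two schema arguments suffice. By Lemma~\ref{lem:solution}, a
program can guess $M$, compute reachability between the literals of each
individual, and check the violated clauses.

\smallskip\noindent\textbf{A matching translation.}
The factor $\log k$ in Theorem~\ref{thm:width-lower} is real, because a normal
program can store information in the order of its derivations. This idea is due
to Hecher~\cite{Hecher23}, whose reduction enumerates the assignments to each
bag. The following version runs in polynomial time. It groups variables as
in~\cite{MW20}.

\begin{lemma}\label{lem:compress}
Given a 3-CNF $\Phi$ and a tree decomposition with bags of size at most $w$,
where $w\ge4$, one can construct in polynomial time a normal program of width
$O(w/\log w)$ whose answer sets, restricted to the variables of $\Phi$, are
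exactly the models of $\Phi$.
\end{lemma}
\begin{proof}
Make the tree rooted and binary. Let $b=\lfloor\frac12\log_2w\rfloor$ and
$m=2^b\le\sqrt w$. Colour the variables with $w$ colours, injectively on each
bag, and divide the colours into $\lceil w/b\rceil$ groups of size at most $b$.
For each node and group introduce a \emph{register}. Its value in
$\{1,\dots,m\}$ encodes the truth values of that group's variables in the bag.

Introduce a \emph{check} for each clause, on the at most three registers that
hold its variables at some node. Introduce another for each non-root node and
group, requiring agreement with the parent's register on shared variables. The
register values that pass all checks describe exactly the models of $\Phi$. A
\emph{reading} $r$ is a pair of a check and one of its registers.

For each register $z$, the program chooses exactly one of the atoms
$v_{z,1},\dots,v_{z,m}$, by rules that derive each of them from the default
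negation of all the others. For each variable $x$ of $\Phi$, one register $z$
holding $x$ gets the rules $x\leftarrow v_{z,i}$ for the values $i$ that make
$x$ true. For each reading $r$, the program likewise chooses one of
$u_{r,1},\dots,u_{r,m}$. Constraints forbid the combinations of readings that
fail their check.

It remains to force each reading to equal its register. We use a clock
$c_1,\dots,c_{m+1}$, with the fact $c_1$ and the constraint
$\leftarrow\naf c_{m+1}$. For every register $z$, reading $r$ of $z$ and
$1\le i\le m$, add
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
z^+\leftarrow v_{z,i},c_i. & o^+_{r,i}\leftarrow z^+. &
 o^+_{r,i}\leftarrow\naf u_{r,i}.\\[.5ex]
z^-\leftarrow v_{z,i},c_{m+1-i}. & o^-_{r,i}\leftarrow z^-. &
 o^-_{r,i}\leftarrow\naf u_{r,m+1-i}.
\end{array}
\]
The only rule for $c_{i+1}$ has as body $c_i$ and the atoms
$o^+_{r,i},o^-_{r,i}$ of all readings $r$.

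Suppose $z$ has value $i$ and its reading $r$ has value $j$. Then $c_{j+1}$
needs $z^+$, which needs $c_i$. Also $c_{m+2-j}$ needs $z^-$, which needs
$c_{m+1-i}$. So $c_{m+1}$ is derivable only if $i\le j$ and $j\le i$.
Conversely, if all readings are correct, the clock atoms are derived one after
another.

To bound the width, fold the long body for each $c_{i+1}$ along the tree. At
each node, a fresh atom collects the conjunctions from the children, and a
chain of fresh atoms adds the $o$-atoms of one check at a time. Replace the
node by a path of bags, one for each of its registers and checks. Every such
bag holds the clock and the atoms $z^\pm$ of the node and its parent. It also
holds the $O(m)$ atoms private to the current register or check, including the
variables of $\Phi$ defined there, and the $O(m)$ current collecting atoms. The
width is $O(w/b+m)=O(w/\log w)$.\qed
\end{proof}

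\begin{theorem}\label{thm:width-upper}
Given a ground DKB $G$ and a tree decomposition of width $k\ge2$, one can
construct in polynomial time, for any inputs and query, a tight encoding of
width $O(k^2)$ and an encoding of width $O(k^2/\log k)$.
\end{theorem}
\begin{proof}
We build a 3-CNF $\Phi$ with variables $m_p$ and $f_p$, which describe a
valuation $M$ and an input $F$. It states that $M$ is a solution of $G+F$.

Assume that the tree has degree at most three. Assign each clause and each
input atom to a node whose bag contains it. Let $L_t$ be the literals over the
bag of $t$. Let $\mathbf E_t$ be the Boolean matrix on $L_t$ of the implication
edges from those clauses of $T_M$ and facts of $F$ that are assigned to $t$. It
is computed from the $m_p$ and $f_p$ by $O(k^2)$ gates.

For each neighbour $t'$ of $t$, let $\mathbf R_{t\to t'}$ be the reflexive
transitive closure of the union of $\mathbf E_t$ and the matrices
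$\mathbf R_{t''\to t}$, restricted to $L_t$, of the other neighbours $t''$.
Define $\mathbf R_t$ in the same way, using all neighbours. A path changes
between the two sides of a tree edge only at literals common to both bags. By
induction, $\mathbf R_{t\to t'}$ is therefore reachability on $L_t$ using the
clauses on the side of $t$, and $\mathbf R_t$ is reachability in the whole
implication graph. We compute each closure by Warshall's algorithm. It takes at
most $2k+2$ rounds, each of which uses $O(k^2)$ gates and reads only the
preceding round.

The formula $\Phi$ defines all gates and requires $M\models\St\cup F$. For each
$\delta\in\Df$ assigned to $t$ and each literal $\ell$ of $\delta$, it requires
that $M\models\delta$ or $\mathbf R_t(\ell,\neg\ell)$. By
Lemma~\ref{lem:solution}, $\Phi$ has the intended meaning. Replace $t$ by a
path of bags. Each holds the $m_p$ and $f_p$ used at $t$, the gates for
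$\mathbf E_t$, the matrix $\mathbf R_t$, the incoming and outgoing matrices,
and two consecutive rounds of one closure. This decomposes $\Phi$ with width
$O(k^2)$.

Guessing every variable and turning clauses into constraints gives a tight
program of width $O(k^2)$. Lemma~\ref{lem:compress} gives a program of width
$O(k^2/\log k)$. In both cases, add the constraints
$\leftarrow\inp(p),\naf f_p$ and $\leftarrow f_p,\naf\inp(p)$, and take
$\out=m_q$.\qed
\end{proof}

By Lemma~\ref{lem:ground}, this is a correct translation for every
exception-safe DKB. The view of~\cite{BES19} that \DLR\ has simpler encodings
than OWL~RL remains true in the following quantitative form.

\begin{proposition}
If strict axioms $A\sqcap B\isa C$ are allowed as well, then
Theorem~\ref{thm:width-lower} holds with the bound $\Omega(2^k/k^{3/2})$ for
all encodings.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:ground} and the first two statements of
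Lemma~\ref{lem:solution} hold, with the same proofs, for role-free Horn axioms.
Use sets of $\lfloor h/2\rfloor$ hubs as addresses. For each link fix
$Y_\lambda\in e_\lambda$. Replace $X_\lambda\isa A_\lambda$ by a chain of
binary conjunctions, with private names, that derives $A_\lambda$ from all hubs
in $e_\lambda\setminus\{Y_\lambda\}$. The private names are not derivable
without hubs and occur in no negative axiom. In the proof of
Lemma~\ref{lem:network}, an uncut link now refutes $C_\tau$ iff
$e_\lambda\subseteq e_\tau$, that is, iff $e_\lambda=e_\tau$. So the lemma
still holds.

We can thus repeat the proof of Theorem~\ref{thm:width-lower} with
$n=\Theta(2^h/\sqrt h)$. Deleting $Q$ and the hubs leaves stars and triangles
with a pendant path, so the width is still at most $h+4$. The bound
$\Omega(n/\log n)$ gives the claim.\qed
\end{proof}

\section{Complexity of Instance Checking}\label{sec:complexity}

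We now consider arbitrary algorithms. The input consists of a DKB, an atom $q$
of its grounding, and a tree decomposition of the grounding of width $k$. We
write $n$ for the total input size.

\smallskip\noindent\textbf{Lower bound.}
Seen from one side of a bag, the disjointness of two hubs can be supplied,
demanded, or neither. We use these three states to pass $\binom h2$ ternary
digits through $h+O(1)$ names.

\begin{theorem}\label{thm:time-lower}
Under SETH, instance checking cannot be decided in time
$3^{(1/2-\varepsilon)k^2}n^{O(1)}$ for any $\varepsilon>0$. Under ETH, it
cannot be decided in time $2^{o(k^2)}n^{O(1)}$. Both statements hold for
role-free DKBs with one individual, and for decompositions that are paths.
\end{theorem}
\begin{proof}
Consider a $d$-CNF with $N$ variables. Fix $g\ge1$ and let
$\gamma=\lfloor g\log_23\rfloor$. Represent each group of $\gamma$ Boolean
variables by $g$ ternary variables, through a surjection
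$\{0,1,2\}^g\to\{0,1\}^\gamma$. Each clause becomes at most $3^{gd}$ forbidden
partial assignments. List all of them as $\nu_0,\dots,\nu_{s-1}$, where we may
assume $s\ge1$. Let $h$ be least with
$m:=\binom h2\ge g\lceil N/\gamma\rceil$. After adding dummies, the ternary
variables are $y_{ij}$ for $1\le i<j\le h$. Let $L=s(2m+1)$.

\emph{The network.} The hubs are $X_1,\dots,X_{(L+1)h}$. For $1\le x\le Lh$ and
$x<y<x+h$ there is a block $\beta(x,y)$ of three switches, numbered $0,1,2$.
The number of the chosen switch is the \emph{value} of the block. The
\emph{successor} of $\beta=\beta(x,y)$ is $\beta'=\beta(y,x+h)$, if that block
exists. In this case we place at the address $\{X_y,X_{x+h}\}$
\begin{itemize}
\item a link cut by the switches $0,1$ of $\beta$, and a test excused by the
switches $1,2$ of $\beta$;
\item a link cut by the switches $1,2$ of $\beta'$, and a test excused by the
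switches $0,1$ of $\beta'$.
\end{itemize}
The address determines $x$ and $y$, so it carries no other links. Let $v$ and
$v'$ be the values of $\beta$ and $\beta'$. A link is needed iff $v=0$ or
$v'=2$, and one is available iff $v=2$ or $v'=0$. So both tests are passed iff
$v'\le v$.

The variable $y_{ij}$ is represented by the chain of successors
\[
\beta(i,j),\quad \beta(j,i+h),\quad \beta(i+h,j+h),\quad\dots
\]
Its block \emph{in round} $t$, for $0\le t<L$, is $\beta(i+th,j+th)$. Each
round $t$ gets a test with empty address. For every variable assigned by
$\nu_{t\bmod s}$, this test is excused by the two switches of its round-$t$
block that differ from the assigned value.

\emph{Correctness.} An assignment that avoids all $\nu_i$ passes all tests when
it is copied along the chains. Conversely, suppose a choice of switches passes
all tests. Values never increase along a chain, so they change at most $2m$
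times in total. Divide the rounds into $2m+1$ intervals of length $s$. In some
interval no value changes, and the values there avoid every $\nu_i$. By
Lemma~\ref{lem:network}(ii), the formula is satisfiable iff
$\K^*_\N\not\models Q$.

\emph{Width.} List the blocks $\beta(x,y)$ by increasing $x$, and create one
bag for each. It contains $Q$, the hubs $X_x,\dots,X_{x+h}$, and the name
$C_\tau$ of the test for the round $t$ with $th<x\le(t+1)h$. It also contains
the at most ten names that belong to the block: three switches, one for the
block test, four for its two links and two for its other tests. These links and
tests have the addresses $\{X_x,X_y\}$ and $\{X_y,X_{x+h}\}$, which lie in the
bag. We obtain a path decomposition of width at most $k=h+12$.

For fixed $d$ and $g$ the construction takes polynomial time. Since
$k^2/2=gN/\gamma+O(\sqrt N)$ and $3^g<2^{\gamma+1}$, we have
\[
3^{(1/2-\varepsilon)k^2}\le 2^{(1-2\varepsilon)(1+1/\gamma)N+O(\sqrt N)}
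\qquad(0<\varepsilon<\tfrac12).
\]
Choose $g$, independently of $d$, with $\gamma\ge1/\varepsilon$. The exponent
is then at most $(1-\varepsilon)N+O(\sqrt N)$ for every $d$, which contradicts
SETH. For ETH take $d=3$ and $g=1$, so that $k^2=O(N)$.\qed
\end{proof}

\noindent\textbf{Upper bound.}
Our algorithm guesses reachability between the literals of a bag, and records
which part of the guess is already established. To attain the bound of
Theorem~\ref{thm:time-lower}, it records this part only in compressed form.

Let $\preceq$ be a preorder on a finite set. Its \emph{classes} are those of
mutual comparability. A \emph{cover} is a pair $(\alpha,\beta)$ of classes with
$\alpha$ strictly below $\beta$ and no class in between. A relation
\emph{meets} the cover if it intersects $\alpha\times\beta$. The \emph{trace}
of a relation $\rho\subseteq{\preceq}$ consists of its restrictions to the
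classes and the set of covers it meets. We write $\rho^*$ for reflexive
transitive closure.

\begin{lemma}\label{lem:trace}
Let $\rho,\sigma\subseteq{\preceq}$. The trace of $(\rho\cup\sigma)^*$ is
obtained from those of $\rho$ and $\sigma$ by taking the closure of the union
within each class, and the union of the sets of covers. A preorder contained in
$\preceq$ equals $\preceq$ iff it has the same trace as $\preceq$.
\end{lemma}
\begin{proof}
A $\preceq$-path between members of one class stays in that class. For a cover
$(\alpha,\beta)$, a path from $\alpha$ to $\beta$ stays in $\alpha\cup\beta$,
so it has an edge in $\alpha\times\beta$. This gives the first statement. The
second holds because comparable classes are joined by a chain of covers.\qed
\end{proof}

We use three published results.
\begin{itemize}
\item[(a)] There is a family of $2^{o(m^2)}$ graphs on $m$ labelled vertices,
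each with at most $m^2/4+o(m^2)$ edges, such that every triangle-free graph on
these vertices is a subgraph of one of them~\cite{BMS15,ST15}. These graphs are
called \emph{containers}.
\item[(b)] There are $2^{m^2/4+o(m^2)}$ preorders on $m$ elements~\cite{KR70}.
\item[(c)] Given two families of subsets of an $m$-element set, the family of
all unions of one member of each can be computed in time
$2^mm^{O(1)}$~\cite{BHKK07}.
\end{itemize}

\begin{theorem}\label{thm:time-upper}
For exception-safe DKBs, given with a tree decomposition of width $k$, instance
checking can be decided in time $3^{(1/2+o(1))k^2}n^{O(1)}$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:ground} and~\ref{lem:solution}, we search for a solution in
which $q$ is false. We make the decomposition nice in the usual
way~\cite{PA15}. The root and the leaves have empty bags. Each inner node
introduces an atom, introduces a clause over its bag, forgets an atom, or joins
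two children with the same bag. Each clause is introduced once.

\emph{Tables.} Let $L_t$ be the literals over the bag of $t$, and let $M$ be a
valuation of the atoms at or below $t$. Let $\Gamma_t$ be the implication graph
of the clauses introduced at or below $t$ that are true in $M$. Let $\rho_t$ be
its reachability relation on $L_t$. A \emph{guess} is a preorder $\preceq$ on
$L_t$ that is closed under contraposition and whose pairs are implications true
in $M$. We call $(M,\preceq)$ a \emph{partial solution} at $t$ if $\preceq$ is
a guess and
\begin{enumerate}
\item $M$ does not make $q$ true and satisfies the strict clauses introduced so
far;
\item $\rho_t\subseteq{\preceq}$;
\item each literal $\ell$ of each false defeasible clause introduced so far
reaches $\neg\ell$ in $\Gamma_t\cup{\preceq}$.
\end{enumerate}
Its \emph{state} consists of $M$ restricted to the bag, the guess $\preceq$,
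and the trace of $\rho_t$. The table of $t$ is the set of states of all partial
solutions. The root table is nonempty iff the required solution exists. By
condition~2, reachability on $L_t$ in $\Gamma_t\cup{\preceq}$ is exactly
$\preceq$. A leaf has only the empty state, and the other tables are computed
as follows.

\emph{Introducing an atom.} The two new literals are isolated in $\Gamma_t$. So
the partial solutions arise from those of the child by choosing a truth value
(false for $q$) and extending the guess, in at most $2^{O(k)}$ ways. Within
classes, $\rho_t$ gains only reflexive pairs. A cover is met iff both its
classes contain old literals and the cover formed by their restrictions was
met.

\emph{Introducing a clause.} If the clause is true, keep the state iff its
edges lie in $\preceq$, and update the trace by Lemma~\ref{lem:trace}. These
edges do not change reachability in $\Gamma_t\cup{\preceq}$. If it is false,
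keep the state iff the clause is defeasible and $\ell\preceq\neg\ell$ for each
of its literals $\ell$.

\emph{Joining.} The graphs of the two children share only the vertices $L_t$.
Under condition~2, an excursion of a path into the other child can be replaced
by a $\preceq$-edge. So the partial solutions at $t$ are exactly the pairs of
partial solutions of the children with the same bag valuation and the same
guess. Their traces combine by Lemma~\ref{lem:trace}.

\emph{Forgetting an atom.} Let $c$ be the child, so $\Gamma_t=\Gamma_c$.
Merging consecutive $\rho_c$-steps of a path shows that, for each relation
$\sigma$ on $L_t$,
\begin{equation}\label{eq:restrict}
(\rho_c\cup\sigma)^*\text{ restricted to }L_t\text{ equals }
(\rho_t\cup\sigma)^* .
\end{equation}
Moreover, $\Gamma_t\cup{\preceq}$ and $\Gamma_t\cup(\rho_c\cup{\preceq})^*$
have the same reachability. Hence $(M,\preceq)$ is a partial solution at $t$
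iff there is a partial solution $(M,\preceq')$ at $c$ such that $\preceq$ is
the restriction of $\preceq'$ and ${\preceq'}=(\rho_c\cup{\preceq})^*$. By
Lemma~\ref{lem:trace}, this equality can be tested on the state at $c$.

The new trace within classes is obtained by restriction. For a cover
$(\alpha,\beta)$ of $\preceq$, put
$\sigma={\preceq}\setminus(\alpha\times\beta)$. By Lemma~\ref{lem:trace},
$\rho_t$ meets the cover iff $(\rho_t\cup\sigma)^*={\preceq}$.
By~\eqref{eq:restrict} and ${\preceq'}=(\rho_c\cup{\preceq})^*$, this holds iff
$(\rho_c\cup\sigma)^*={\preceq'}$. Again this can be tested on the state
at~$c$.

\emph{Running time.} Consider a bag with $b\le k+1$ atoms. Fix its valuation,
the classes of the guess, and a linear extension of their order. There are
$2^{O(k\log k)}$ choices. Since a guess is true in $M$, no class contains
complementary literals. So the classes form $r$ pairs $\alpha_i,\neg\alpha_i$,
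with $|\alpha_i|=c_i$ and $\sum_ic_i=b$.

The guess is now determined by its undirected graph of covers. This graph has
$2r$ vertices and is triangle-free, so by~(a) it lies in one of $2^{o(k^2)}$
containers with at most $r^2+o(k^2)$ edges. Both this graph and the set of
covers met by $\rho_t$ are unions of orbits of the map
$\{\alpha,\beta\}\mapsto\{\neg\alpha,\neg\beta\}$. All but at most $r$ orbits
have two edges, so a container includes at most $r^2/2+o(k^2)$ whole orbits.
Each of them is absent from the graph, present and met, or present and not met.
If $m(\preceq)$ is the number of orbits of covers of $\preceq$, we obtain
\[
\sum_{\preceq}2^{m(\preceq)}\le 3^{r^2/2+o(k^2)} .
\]
The restriction of $\rho_t$ to $\alpha_i$ determines its restriction to
$\neg\alpha_i$. By~(b), there are at most $C=2^{\sum_ic_i^2/4+o(k^2)}$
possibilities for the part of the trace within classes.

At a join we go through the guesses present in both tables and the at most
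$C^2$ pairs of parts within classes. For each, we combine the sets of orbits
by~(c), in time $2^{m(\preceq)}k^{O(1)}$. So both the table size and the time
for a join are at most
\[
3^{r^2/2+o(k^2)}\cdot2^{\sum_ic_i^2/2}\le 3^{(r^2+\sum_ic_i^2)/2+o(k^2)},
\]
maximized over the class sizes. Since $b^2\ge\sum_ic_i^2+r(r-1)$, this is at
most $3^{k^2/2+o(k^2)}$. All other nodes take time $2^{O(k)}$ per state of the
child.\qed
\end{proof}

\section{Discussion and Conclusion}

\noindent\textbf{Related works.}
The closest results are those of~\cite{BES19,BES22}, where instance checking is
shown to be co-NP-complete, in the latter for exception-safe DKBs.
Example~\ref{ex:counter} concerns the translation and not this classification.
It is checked against the rules of~\cite{BES19}, while
Corollary~\ref{cor:direct} applies to every variant that satisfies
Definition~\ref{def:direct}. The corollary is in the spirit of Kr\"otzsch's
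arity lower bounds for monotonic calculi for OWL~EL~\cite{Kr10}.

Ground DKBs are default theories in the sense of Poole~\cite{Poole88}, and can
be expressed by circumscription. For general clauses, circumscription has a
doubly exponential dependence on treewidth, which is optimal under
ETH~\cite{LMM18}. We know of no earlier treewidth bounds specific to justified
exceptions. Consistency of normal programs of width $w$ is decidable in time
$2^{O(w\log w)}n^{O(1)}$, and this too is optimal under ETH~\cite{Hecher22}.
Lemma~\ref{lem:paste} expresses the idea behind such algorithms as a
communication bound.

Several techniques are borrowed. Communication bounds on the width of CNF
encodings are developed in~\cite{MW20}, and expanders are used in a similar way
in~\cite{BCMS14}. Tuples of separator vertices serve as addresses in lower
bounds for hitting subgraphs~\cite{CMPP17}, and antichains of subsets do so
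in~\cite{F24}. The repetition argument in Theorem~\ref{thm:time-lower} comes
from~\cite{LMS18}. What we add are the networks, which realize such addresses
by justified exceptions, and the traces, which let containers determine the
exact constant in the exponent.

\smallskip\noindent\textbf{Summary and future directions.}
Justified exceptions in \DLR\ admit no correct direct calculus. For
exception-safe DKBs of width $k$, the optimal worst-case width of a normal
encoding is $\Theta(k^2/\log k)$. Under SETH, the optimal dependence of the
running time on $k$ is $3^{(1/2+o(1))k^2}$. The algorithm does not use the Horn
property, so the same time bounds hold for cautious reasoning over the maximal
satisfiable subsets of a 2-CNF with hard and soft clauses.

Our lower bounds use growing TBoxes and do not concern data complexity. The
encoding bounds are for normal programs, and we have not determined the optimal
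width of disjunctive encodings. It also remains open how far the upper bounds
extend to the DKBs of~\cite{BES22} with a bounded number of unnamed exceptional
individuals.

\end{document}
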